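\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\req}{\operatorname{req}}
\newcommand{\parent}{\operatorname{parent}}
\newcommand{\Gm}{\mathbf{Game}}
\newcommand{\Gs}{\mathbf{Game}_{\mathrm{simp}}}
\newcommand{\Sloc}{\mathbf{Scenario}_{\mathrm{loc}}}
\newcommand{\Ssimp}{\mathbf{Scenario}_{\mathrm{simp}}}

\title{A short proof of a corrected equivalence between alternating
spacetime games and causally secured scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourny states that the category of alternating spacetime games is equivalent
to that of causal contextuality scenarios with no cycles, unique causal
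bridges and causally secured covers. We give a short proof of this theorem
after a correction that we show to be necessary. We work with finite games in
which, as in his proof, each measurement has a single parent and the
observer's actions are the facets of a complex. The equivalence holds when
scenario morphisms are taken to send local facets onto local facets, which is
the property his proof uses. With simplicial maps in the usual sense, his two
categories are not equivalent, but they become so if the game morphisms are
adapted. Both equivalences follow from an explicit description of a causally
secured cover in terms of its local restrictions.
\end{abstract}

\section{Introduction}

A quantum experiment can be described by the settings that an observer selects
and the outcomes that nature returns. Some settings cannot be selected
together, and some only become available after certain outcomes. Two
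frameworks record these constraints:
\begin{itemize}
\item a spacetime game \cite{Fourny2020} lists the choices offered locally at
each node of a causal graph;
\item a causal contextuality scenario \cite{ABS} has an enabling relation and
one global cover of compatible settings.
\end{itemize}
The main theorem of Fourny \cite[Section 3.3]{Fourny} states that alternating
spacetime games are equivalent, as a category, to scenarios with no cycles,
unique causal bridges and causally secured covers. His proof, the only one we
know of, constructs a functor $F$ and treats its values on objects, its values
on morphisms, essential surjectivity, fullness and faithfulness in separate
arguments.

In this paper, we reduce games and scenarios to the same local data and single
out the \emph{feasible} sets of measurements. These are exactly the sets
measured in histories of the game, and the maximal ones form the causally
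secured cover. This settles the objects in both directions. A game morphism is
then forced to have the form $(x,c)\mapsto(\pi x,\pi(c))$, which gives
fullness and faithfulness together. No result of \cite{Fourny} is assumed.

The theorem cannot be proved word for word. Its scenario morphisms are defined
as simplicial maps, and with the usual meaning of that term it is false
(Theorem~\ref{thm:no}). The proof in \cite{Fourny} uses a different property,
namely that local facets go onto local facets. Theorem~\ref{thm:main}(a)
establishes the statement under this reading, with Fourny's functor and all of
his game morphisms. Theorem~\ref{thm:main}(b) keeps all of his simplicial
scenario morphisms and adapts the game morphisms instead.

Throughout, we include in the definition of an alternating game two
conventions on which the original proof relies: each measurement has one
parent, and the observer's actions at a node are the facets of a complex
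(Remark~\ref{rem:conventions}). Sets of nodes and of measurements are finite,
and sets of actions and of outcomes are non-empty. Finiteness is relaxed in
Section~\ref{sec:infinite}.

\section{Background}

\subsection{Spacetime games}

A \emph{spacetime game} \cite{Fourny2020,Fourny} is a directed acyclic graph
in which each node $n$ has a player and a set $\chi(n)$ of actions. Each edge
$n\xrightarrow{a}m$ carries a label $a\in\chi(n)$. The nodes are partitioned
into \emph{information sets}, on each of which the player and $\chi$ are
constant. We omit payoffs, which the morphisms ignore.

Let $z$ assign available actions to some of the information sets, and write
$\supp z$ for its domain. An information set is \emph{activated} by $z$ if it
contains a node $m$ such that, for every edge $n\xrightarrow{a}m$, $z$ assigns
$a$ to the information set of $n$. We call $z$ a \emph{history} if every
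member of $\supp z$ is activated, and a \emph{complete} history if the
converse also holds.

Enlarging $z$ never deactivates anything. Hence any activated information set
can be added to a history, and every history extends to a complete one.

\subsection{Causal contextuality scenarios}

Let $X$ be a set of measurements with outcome sets $O=(O_x)_{x\in X}$. An
\emph{event} is a pair $(x,o)$ with $o\in O_x$. The \emph{support} $\supp t$
of a set $t$ of events consists of the measurements occurring in it, and $t$
is \emph{consistent} if none occurs with two outcomes. A \emph{cover} is an
antichain of subsets of $X$ with union $X$, that is, the set of facets of a
simplicial complex on $X$. A \emph{causal contextuality scenario} \cite{ABS}
consists of $X$, $O$, a cover $\mathcal C$, and an enabling relation
$t\vdash x$ between consistent sets of events and measurements.

\section{Results}

We first recall the categories, following \cite{Fourny} and marking where we
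depart from it. The proof is in Section~\ref{sec:equivalence}.

\subsection{Alternating spacetime games}

\subsubsection{Definition}

\begin{definition}[Alternating game]
An alternating game has two players, Bob (the observer) and Alfred (nature).
Alfred's information sets are called \emph{measurements} and form a set $X$.
We require the following, with the names used in \cite{Fourny} in brackets.
\begin{itemize}
\item[(A1)] Edges join nodes of different players, roots are Bob's, leaves are
Alfred's, and Bob's information sets are singletons [BIPARTITE, EVEN, BOB-S].
\item[(A2)] Each of Alfred's nodes has exactly one parent [BA1], which is the
same for all nodes of a measurement.
\item[(A3)] At a node $t$ of Bob, $\chi(t)$ is an antichain of non-empty
subsets of $X$. The edges leaving $t$ with label $c\in\chi(t)$ go to exactly
one node of each $x\in c$, and nowhere else [BOB-A, BA2].
\item[(A4)] The nodes of a measurement have the same outgoing edges, with the
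same labels [AB1].
\item[(A5)] A node of Bob is determined by its predecessors and the labels of
its incoming edges [AB2].
\item[(A6)] Every information set is activated by some history.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:conventions}
Two clauses go beyond the bracketed axioms. The description of Bob's actions
as facets in (A3) is the convention of \cite[Section 3.1.3]{Fourny}, in terms
of which the morphisms are defined. The common parent in (A2) is used there in
the definition of $F$, although the informal discussion allows several
parents. It is indispensable for $F$: by (A5), a measurement with two parents
would have two causal bridges. Condition (A6) is a standing assumption of
\cite{Fourny}.
\end{remark}

\subsubsection{Category of alternating spacetime games}

\begin{definition}[Game morphism]
A morphism $\mathcal G'\to\mathcal G$ in $\Gm$ consists of a map $f$ from
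Alfred's nodes in $\mathcal G$ to Alfred's nodes in $\mathcal G'$ and of maps
$\alpha_x:\chi'(\pi x)\to\chi(x)$ for $x\in X$, subject to five rules.
\begin{itemize}
\item[(G1)] $f$ maps each measurement $x$ into a measurement, denoted $\pi x$.
\item[(G2)] If $\parent f(n)=\parent f(m)$, then $\parent n=\parent m$. Thus
$\nu(\parent f(n))=\parent n$ defines a map $\nu$ on the set $D$ of all nodes
$\parent f(n)$.
\item[(G3)] If $t'\in D$, $n\in y\in X$ and $f(n)\xrightarrow{o'}t'$, then
$n\xrightarrow{\alpha_y(o')}\nu(t')$.
\item[(G4)] If $t'\in D$ and $\nu(t')\xrightarrow{c}n$, then
$t'\xrightarrow{\pi(c)}f(n)$.
\item[(G5)] Every measurement with an edge into $D$ belongs to $\pi(X)$.
\end{itemize}
\end{definition}

These are Fourny's rules. His fourth rule also asks that $\pi$ be simplicial
from $\chi(\nu(t'))$ to $\chi'(t')$, which (G4) implies.

We add a variant $\Gs$ with the same objects, whose morphisms $(\pi,\alpha)$
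act on measurements only. Rules (G2), (G3) and (G5) are read with measurements
in place of Alfred's nodes and $\pi$ in place of $f$, as (A2) and (A4) permit.
Rule (G4) is replaced with:
\begin{itemize}
\item[(G4$^*$)] For each history $z$ of $\mathcal G$ there is a history $z'$
of $\mathcal G'$ with $\pi(X\cap\supp z)\subseteq\supp z'$.
\end{itemize}

\subsection{Causal contextuality scenarios}

\subsubsection{Definition}

Having \emph{unique causal bridges} and no unused measurements, each $x$ is
enabled by exactly one set of events $\tau(x)$. Let $<$ be the transitive
closure of the relation ``$y\in\supp\tau(x)$''. Having \emph{no cycles} means
that $x<x$ never holds. We write
\[
T=\{\tau(x)\mid x\in X\},\qquad X_t=\tau^{-1}(t),\qquad
\req(S)=\bigcup_{x\in S}\tau(x),\qquad
\bar\tau(x)=\req(\{y\mid y\le x\}).
\]
The \emph{local restriction} $\mathcal C_t$ of a cover at $t\in T$ consists of
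the maximal sets among the $C\cap X_t$ with $C\in\mathcal C$. Its members are
the \emph{local facets} at $t$.

\begin{definition}[Causally secured cover]
A cover $\mathcal C$ is causally secured if:
\begin{itemize}
\item[(C1)] $\supp\tau(x)\subseteq C$ whenever $x\in C\in\mathcal C$;
\item[(C2)] $\bar\tau(x)\cup\bar\tau(y)$ is consistent whenever
$x,y\in C\in\mathcal C$;
\item[(C3)] $\mathcal C$ is the greatest, for inclusion of simplicial
complexes, of the covers that satisfy (C1) and (C2) and have the same local
restrictions as $\mathcal C$.
\end{itemize}
From now on, a \emph{scenario} is a tuple $\Gamma=(X,O,\tau,\mathcal C)$ with
unique causal bridges, no cycles and a causally secured cover.
\end{definition}

\subsubsection{Category of causal contextuality scenarios}

\begin{definition}[Scenario morphism]
A morphism $\Gamma'\to\Gamma$ consists of maps $\pi:X\to X'$ and
$\alpha_x:O'_{\pi x}\to O_x$ such that, for all $x,y\in X$:
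\begin{itemize}
\item[(S1)] $\tau'(\pi x)=\tau'(\pi y)$ implies $\tau(x)=\tau(y)$;
\item[(S2)] $\supp\tau'(\pi x)\subseteq\pi(X)$;
\item[(S3)] $(\pi y,o')\in\tau'(\pi x)$ implies $(y,\alpha_y(o'))\in\tau(x)$.
\end{itemize}
In addition, $\pi$ must respect the covers. The categories $\Sloc$ and
$\Ssimp$ require, respectively:
\begin{description}
\item[\normalfont(Loc)] for each $t\in T$ there is $t'\in T'$ such that
$\pi(c)\in\mathcal C'_{t'}$ for all $c\in\mathcal C_t$;
\item[\normalfont(Simp)] for each $C\in\mathcal C$, the set $\pi(C)$ is
contained in a member of $\mathcal C'$.
\end{description}
\end{definition}

The definition in \cite{Fourny} asks for a simplicial map, which ordinarily
means (Simp) \cite{ABKM}. The proof of fullness
\cite[Section 3.3.3]{Fourny} uses (Loc).

All morphisms are composed componentwise. Conditions (S1), (S3), (Loc) and
(Simp) pass to composites by applying them twice. For (S2), an element of
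$\supp\tau''(\pi'\pi x)$ equals $\pi'y'$ for some $y'$ by (S2). Then
$y'\in\supp\tau'(\pi x)$ by (S3), so $y'\in\pi(X)$. Thus $\Sloc$ and $\Ssimp$
are categories. The same fact for games will come out of the proof below.

\subsection{Categorical equivalence}\label{sec:equivalence}

Fourny's functor sends a game to $F(\mathcal G)=(X,O,\tau,\mathcal C)$, where
$O_x=\chi(x)$,
\[
\tau(x)=\{(y,o)\mid n\xrightarrow{o}\parent x\text{ for some }n\in y\},
\]
and $\mathcal C$ is the \emph{natural cover}: the maximal sets among the
$X\cap\supp z$, with $z$ a complete history. It sends a morphism to its pair
$(\pi,\alpha)$.

\begin{theorem}\label{thm:main}
For finite games satisfying {\rm(A1)--(A6)}, and finite scenarios with no
cycles, unique causal bridges and causally secured covers, $F$ defines
equivalences
\[
\text{\rm(a)}\quad\Gm\simeq\Sloc,\qquad\qquad
\text{\rm(b)}\quad\Gs\simeq\Ssimp.
\]
\end{theorem}

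\subsubsection{Plans and feasible sets}

\begin{definition}[Plan]
A \emph{plan} $\Pi=(X,O,\tau,L)$ consists of measurements, outcome sets,
consistent sets of events $\tau(x)$ with no cycles, and, for each $t\in T$, an
antichain $L_t$ of sets with union $X_t$. A set $S\subseteq X$ is
\emph{feasible} if
\begin{itemize}
\item $\req(S)$ is consistent and its support is contained in $S$, and
\item for each $t\in T$, the set $S\cap X_t$ is contained in a member of $L_t$.
\end{itemize}
The plan is \emph{clean} if every measurement lies in a feasible set. We write
$M(\Pi)$ for the set of maximal feasible sets, and
$\Gamma(\Pi)=(X,O,\tau,M(\Pi))$.
\end{definition}

For example, suppose that Bob first picks one of $x$ and $y$, and picks one of
$v$ and $w$ if $y$ returns $0$. Then $M(\Pi)=\{\{x\},\{y,v\},\{y,w\}\}$.

A plan determines a game $G(\Pi)$. Bob's nodes are the $t\in T$, with actions
$L_t$. Alfred's nodes are the pairs $(x,c)$ with $x\in c\in L_{\tau(x)}$, with
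actions $O_x$. The pairs with first entry $x$ form an information set, which
we identify with $x$. The edges are
\begin{equation}\label{eq:edges}
\tau(x)\xrightarrow{c}(x,c),\qquad\text{and}\qquad
(x,c)\xrightarrow{o}t\quad\text{whenever }(x,o)\in t.
\end{equation}

\subsubsection{Objects}

\begin{lemma}\label{lem:games}
Up to renaming nodes, the alternating games are exactly the games $G(\Pi)$
with $\Pi$ clean. Moreover, $F(G(\Pi))=\Gamma(\Pi)$.
\end{lemma}

\begin{proof}
\emph{The graph.} Take a game satisfying (A1)--(A5), define $X$, $O$, $\tau$
as for $F$, and put $L_t=\chi(t)$. By (A4), $\tau(x)$ is consistent and
determines the labeled edges into $\parent x$. Every node of Bob is a parent
by (A1), so (A5) lets us rename Bob's nodes by $\parent x\mapsto\tau(x)$. By
(A2) and (A3), $L_t$ has union $X_t$, and Alfred's nodes correspond
bijectively to the pairs $(x,c)$ through their measurement and their incoming
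label. The edges are now those of \eqref{eq:edges}. Conversely,
\eqref{eq:edges} satisfies (A1)--(A5) by inspection. Its two-step paths
between Bob's nodes are the paths $\tau(y)\to(y,c)\to\tau(x)$ with
$y\in\supp\tau(x)$, so it is acyclic exactly when $\tau$ has no cycles. Thus
the games satisfying (A1)--(A5) are the games $G(\Pi)$.

\emph{The histories.} In $G(\Pi)$, an assignment $z$ activates $t$ when
$t\subseteq z|_X$. It activates $x$ when $z(\tau(x))$ is defined and contains
$x$. We claim that
\begin{equation}\label{eq:histories}
S\text{ is feasible}\iff S=X\cap\supp z\text{ for some history }z.
\end{equation}
If $S=X\cap\supp z$, then $\req(S)\subseteq z|_X$, and each $S\cap X_t$ is
empty or contained in $z(t)$. So $S$ is feasible. If $S$ is feasible, extend
$\req(S)$ to an assignment of outcomes on $S$, and assign to each $t$ with
$S\cap X_t\neq\emptyset$ a member of $L_t$ containing $S\cap X_t$. The result
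is a history, which proves \eqref{eq:histories}.

Since histories extend to complete ones, \eqref{eq:histories} shows that the
natural cover is $M(\Pi)$. It also shows that (A6) is equivalent to
cleanliness, because a history defined at $x$ is defined at $\tau(x)$.
\end{proof}

\begin{lemma}\label{lem:scenarios}
The scenarios are exactly the tuples $\Gamma(\Pi)$ with $\Pi$ clean. The local
restrictions of $\Gamma(\Pi)$ are the $L_t$.
\end{lemma}

\begin{proof}
For a set $C$, (C1) says that $\supp\req(C)\subseteq C$. When this holds,
$\tau(x)\subseteq\bar\tau(x)\subseteq\req(C)$ for all $x\in C$. An
inconsistency involves only two events, so (C2) then says that $\req(C)$ is
consistent. Hence, for any plan:
\begin{quote}
$(*)$ A cover with local restrictions $L$ satisfies (C1) and (C2) if and only
if all its members are feasible.
\end{quote}

Let $\Pi$ be clean, so that $M(\Pi)$ is a cover. We show that every
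$c\in L_t$ is contained in a feasible set. Choose $x\in c$ and a feasible set
$S\ni x$, and let $A=\{y\mid y<x\}\subseteq S$. The set $A$ depends only on
$t=\tau(x)$. It is therefore disjoint from $X_t$, as $y\in A\cap X_t$ would
give $y<y$. So $A\cup c$ meets $X_t$ in $c$, and meets every other $X_u$
inside $S$. Also, $\req(A\cup c)=\bar\tau(x)$ is contained in $\req(S)$ and
has support $A$. Thus $A\cup c$ is feasible.

As $L_t$ is an antichain, it follows that $M(\Pi)_t=L_t$. By $(*)$, $M(\Pi)$
is the greatest cover with these restrictions that satisfies (C1) and (C2). It
is thus the unique causally secured cover with restrictions $L$.

Conversely, the local restrictions of a scenario define a plan $\Pi$. It is
clean by $(*)$, and the cover of the scenario is $M(\Pi)$ by uniqueness.
\end{proof}

\subsubsection{Morphisms}

\begin{lemma}\label{lem:morphisms}
For clean plans $\Pi$ and $\Pi'$, $F$ is a bijection from the morphisms
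$G(\Pi')\to G(\Pi)$ to the morphisms $\Gamma(\Pi')\to\Gamma(\Pi)$, in both
cases of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
By \eqref{eq:edges}, the nodes of $x$ have parent $\tau(x)$, and they have an
edge labeled $o$ to $t$ exactly when $(x,o)\in t$. So, given (G1), rule (G2)
is (S1), with $D=\{\tau'(\pi x)\mid x\in X\}$ and
$\nu(\tau'(\pi x))=\tau(x)$. Rule (G5) is then (S2), and (G3) is (S3). The
same holds in $\Gs$. Only the fourth rule remains.

(a) Rule (G4) says that, for all $x\in X$ and $y\in c\in L_{\tau(x)}$,
\begin{equation}\label{eq:lift}
\pi(c)\in L'_{\tau'(\pi x)}\qquad\text{and}\qquad f(y,c)=(\pi y,\pi(c)).
\end{equation}
The first condition is (Loc), by Lemma~\ref{lem:scenarios} and because the
$t'$ that (Loc) provides for $t=\tau(x)$ can only be $\tau'(\pi x)$. When it
holds, the second condition defines exactly one map $f$, and this map
satisfies (G1).

(b) By \eqref{eq:histories}, rule (G4$^*$) says that $\pi$ maps each feasible
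set into a feasible set. This is (Simp) for the covers $M(\Pi)$ and $M(\Pi')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The definitions are invariant under renaming nodes, so by
Lemma~\ref{lem:games} we may take every game to be some $G(\Pi)$ with $\Pi$
clean. The bijections of Lemma~\ref{lem:morphisms} respect identities and
componentwise composition: this is immediate in case (b), and follows from the
formula \eqref{eq:lift} in case (a). Hence $\Gm$ and $\Gs$ are categories, and
$F$ is a fully faithful functor on each. By Lemmas~\ref{lem:games}
and~\ref{lem:scenarios}, every scenario is $\Gamma(\Pi)=F(G(\Pi))$ for a clean
plan $\Pi$. So $F$ is essentially surjective.
\end{proof}

\section{Discussion}

The proof is complete. We now explain why the statement had to be corrected,
and what changes for infinite games.

\subsection{The two conditions on covers}

Neither of (Simp) and (Loc) implies the other. Let $B_k$ be the game in which
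Bob has one node and one action, consisting of $k$ measurements with one
outcome each. Including one measurement among two gives a morphism
$F(B_2)\to F(B_1)$ that satisfies (Simp) but not (Loc).

In the other direction, take measurements $a,b,x,y$ with outcomes $\{0,1\}$,
let $L_t=\{X_t\}$ for all $t$, and put
\[
\tau(a)=\tau(b)=\emptyset,\qquad\tau(x)=\{(a,0)\},\qquad
\tau(y)=\{(a,0),(b,0)\}.
\]
Define $\Pi'$ in the same way, except that $\tau'(y)=\{(a,1),(b,0)\}$. Both
plans are clean. The identity $\pi$, with every outcome map constantly $0$,
satisfies (S1)--(S3) and (Loc). It violates (Simp), since $x$ and $y$ lie in a
common feasible set of $\Pi$ but not of $\Pi'$. Thus $F$ does not even map
$\Gm$ into $\Ssimp$.

One may also impose (Loc) and (Simp) together. By
Lemma~\ref{lem:morphisms}, the resulting category is equivalent to the
subcategory of $\Gm$ whose morphisms also satisfy (G4$^*$).

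\subsection{The literal statement}

No other functor can make the literal statement true.

\begin{theorem}\label{thm:no}
The categories $\Gm$ and $\Ssimp$ of finite games and finite scenarios are not
equivalent.
\end{theorem}

\begin{proof}
The following property is invariant under equivalence: \emph{some non-terminal
object receives a morphism from every non-terminal object.} The empty game and
the empty scenario, if one admits them, are terminal. So non-terminal objects
are non-empty.

In $\Ssimp$, the object $F(B_1)$ has this property. It is not terminal, since
it receives two morphisms from $F(B_2)$. Any non-empty scenario $\Gamma'$ has
a measurement $x'$ with $\tau'(x')=\emptyset$, by acyclicity. Sending the
measurement of $F(B_1)$ to $x'$ defines a morphism $\Gamma'\to F(B_1)$.

In $\Gm$, let $\mathcal G$ be non-empty, and let $c$ be an action of Bob in
$\mathcal G$. By (G4), a morphism $B_k\to\mathcal G$ maps $c$ onto a set of
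size $k$, so there is none for $k>|c|$. Such a $B_k$ is not terminal, since
exchanging two measurements is an endomorphism other than the identity. Hence
$\Gm$ does not have the property.
\end{proof}

This argument does not use the common parent in (A2), so the failure is not
caused by that convention.

\subsection{Infinite games}\label{sec:infinite}

Theorem~\ref{thm:main} extends to infinitely many nodes and measurements,
provided that facets may be infinite and that the definition of a cover
requires each $C\cap X_t$ to lie in a local facet. Finiteness was used for
only two further facts, and Zorn's lemma supplies both.

First, histories extend to complete ones, because the union of a chain of
histories is a history. Second, feasible sets extend to maximal ones. To see
this, call a feasible set $S$ \emph{full} if each $S\cap X_t$ is empty or
belongs to $L_t$. Completing a history in \eqref{eq:histories} shows that
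every feasible set lies in a full one. The union of a chain of full sets is
full, because each $L_t$ is an antichain. So every feasible set lies in a
maximal full set, which is then a maximal feasible set.

\section{Related work}

The closest work is \cite{Fourny}. The alternating axioms, conditions
(C1)--(C3), rules (G1)--(G5) and (S1)--(S3), and the functor $F$ come from
there. The graph \eqref{eq:edges} is Fourny's construction of a game from a
scenario, applied here to local data alone. He also observes that a causally
secured cover is determined by its local restrictions, and he describes nodes
as vertex--facet pairs when proving fullness and faithfulness. We add the
explicit formula $M(\Pi)$ for the cover, which replaces his maximality
argument along a linearization of the game, and the reduction to plans, which
removes the need to check each rule separately in each direction.

Causal contextuality scenarios are due to Abramsky, Barbosa and Searle
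\cite{ABS}, who build on \cite{AB} and who announced a notion of causally
secured cover. The morphisms $(\pi,\alpha)$ originate, for flat scenarios, in
the deterministic morphisms of Abramsky, Barbosa, Karvonen and Mansfield
\cite{ABKM}.

Feasible sets follow a classical idea: the states of a causal process are its
consistent, causally closed sets. This is how configurations are defined for
event structures \cite{NPW} and concrete domains \cite{KP}. Both \cite{ABS}
and \cite{Fourny} point out the connection with concrete domains.

\section{Conclusion and future work}

Games satisfying (A1)--(A6), and acyclic scenarios with unique causal bridges
and causally secured covers, are two presentations of clean plans. They form
equivalent categories when the morphisms on both sides preserve local facets,
and also when they preserve joint measurability on both sides.

We have not treated measurements with several causal bridges. There, a set of
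measurements no longer determines the events $\req(S)$ that it requires, so
feasibility would have to involve a choice of bridges.

\begin{thebibliography}{9}

\bibitem{Fourny2020}
G.~Fourny. Games in Minkowski spacetime. arXiv:2004.11217 (2020).

\bibitem{ABS}
S.~Abramsky, R.~S.~Barbosa, A.~Searle. Combining contextuality and causality:
a game semantics approach. \emph{Phil. Trans. R. Soc. A} 382, 20230002 (2024).

\bibitem{Fourny}
G.~Fourny. Spacetime games subsume causal contextuality scenarios.
arXiv:2405.20143 (first posted 2024). We refer to the version whose
Section~3.3 is titled ``Categorical equivalence''.

\bibitem{ABKM}
S.~Abramsky, R.~S.~Barbosa, M.~Karvonen, S.~Mansfield. A comonadic view of
simulation and quantum resources. In \emph{Proc. LICS} (2019).
arXiv:1904.10035.

\bibitem{AB}
S.~Abramsky, A.~Brandenburger. The sheaf-theoretic structure of non-locality
and contextuality. \emph{New J. Phys.} 13, 113036 (2011).

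\bibitem{NPW}
M.~Nielsen, G.~Plotkin, G.~Winskel. Petri nets, event structures and domains,
part~I. \emph{Theoret. Comput. Sci.} 13, 85--108 (1981).

\bibitem{KP}
G.~Kahn, G.~D.~Plotkin. Concrete domains. \emph{Theoret. Comput. Sci.} 121,
187--277 (1993).

\end{thebibliography}

\end{document}
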